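# A Short Proof of the Non-asymptotic Sample Complexity of 1-Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1-identification, an agent must return an arm whose mean reward reaches a known threshold, or report that there is none, and may err with probability less than $\delta$. Li and Cheung (2025) proved near optimal bounds on the expected number of pulls, through a chain of fifteen lemmas. We obtain their bounds from one elementary lemma, which rests on the following observation: the confidence interval of the arm chosen by the UCB rule is also a confidence interval for the largest mean. Our algorithm consists of three calls to one subroutine, repeated with a doubling budget. The same proof improves a logarithm of the gap to an iterated logarithm. In an appendix, we use the observation to give a short proof for Li and Cheung's own algorithm as well.

## 1. Introduction

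1-identification is the pure exploration problem of deciding whether any of $K$ unknown alternatives is as good as a known benchmark $\mu_0$, and of naming one if so. The two answers have different costs. To rule out all the arms, the agent needs strong evidence about each of them. To name a qualified arm, it needs strong evidence about that arm only, so the cost of finding the arm should not be multiplied by $\log(1/\delta)$. Li and Cheung (2025) showed that their algorithm Sequential-Exploration-Exploitation (SEE) meets both targets in expectation, for every $\delta$. We restate their result as Theorem 3.1.

**Summary of Contributions.** First, we give a simpler algorithm with the same guarantees and a much shorter analysis (Sections 4 and 5). The proof consists of a union bound, a counting argument and a geometric series. It needs no maximal inequality, no induction over phases, and no separate lemmas for positive and negative instances. It also replaces the factor $\log(K/\Delta^2)$ by $\log K+\log\log(1/\Delta)$ for small $\Delta$, where $\Delta$ is the distance from the largest mean to the threshold.

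Second, since Theorem 3.1 is stated for SEE, Appendix A proves it for the unmodified SEE. The two proofs are independent of each other, and neither uses a result of Li and Cheung.

**Notation.** We write $[K]=\{1,\dots,K\}$, and $|I|$ for the length of an interval $I$. Logarithms are natural unless a base is shown.

## 2. Model

There are $K$ arms, a known threshold $\mu_0$ and a tolerance $\delta\in(0,1)$. Each pull of arm $a$ gives an independent reward $X$ from an unknown distribution with mean $\mu_a$. The noise is 1-sub-Gaussian, that is, $\mathbb E e^{\lambda(X-\mu_a)}\le e^{\lambda^2/2}$ for all real $\lambda$. By the Chernoff bound, the average $\hat\mu_{a,m}$ of $m$ such rewards satisfies
$$
\Pr\Big(|\hat\mu_{a,m}-\mu_a|>\sqrt{2\ell/m}\Big)\le 2e^{-\ell}\qquad(\ell>0).\tag{1}
$$
In the analysis, arm 1 denotes an arm with the largest mean.

**Dynamics.** The agent chooses each arm on the basis of the rewards seen so far. After $\tau$ pulls, where $\tau$ is a stopping time, it outputs an arm or $\mathsf{None}$.

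**Definition 2.1.** An instance is *positive* if $\mu_1>\mu_0$, and then the correct answers are the arms with $\mu_a\ge\mu_0$. It is *negative* if $\mu_1<\mu_0$, and then the correct answer is $\mathsf{None}$. Instances with $\mu_1=\mu_0$ are excluded.

**Definition 2.2.** An algorithm is *$\delta$-PAC* if, on every positive or negative instance, it stops with a correct answer with probability greater than $1-\delta$.

**Objective.** We seek a $\delta$-PAC algorithm with small $\mathbb E\tau$.

## 3. Literature Review

Let $\Delta_{i,j}=|\mu_i-\mu_j|$ for $0\le i,j\le K$, and let $\Delta=\Delta_{0,1}$. Define
$$
H_1^{\rm pos}=\sum_{a=1}^K\frac{2}{\max\{\Delta_{0,a}^2,\Delta_{1,a}^2\}},\qquad H_1^{\rm neg}=\sum_{a=1}^K\frac2{\Delta_{0,a}^2}.
$$

**Theorem 3.1** (Li and Cheung, 2025, Theorems 5.2 and 5.3). *There is a $\delta$-PAC algorithm, namely SEE, with the following guarantee. If $K\ge2$ and all $\Delta_{i,j}\le1$, then*
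$$
\mathbb E\tau\le
\begin{cases}
\gamma\left(\dfrac{\log(1/\delta)}{\Delta^2}+H_1^{\rm pos}\log\dfrac K{\Delta^2}\right)&\text{on positive instances,}\\[3mm]
\gamma\,H_1^{\rm neg}\left(\log\dfrac1\delta+\log H_1^{\rm neg}\right)&\text{on negative instances.}
\end{cases}\tag{2}
$$
*The constant $\gamma$ depends only on a tuning parameter $C>1$ of SEE.*

The normalization $K\ge 2$, $\Delta_{i,j}\le1$ is implicit in the original statement and appears in its proof (Lemma D.2 there). Some normalization is necessary, since the right side of (2) tends to zero as the gaps grow. Our Theorem 5.3 holds without it.

We treat the two kinds of instances together by setting
$$
g_a=\max\{\Delta,\Delta_{1,a}\},\qquad G=\sum_{a=1}^K g_a^{-2},\qquad
D=\begin{cases}\Delta^{-2}&\text{on positive instances,}\\ G&\text{on negative instances.}\end{cases}
$$
The triangle inequality gives $\max\{\Delta_{0,a},\Delta_{1,a}\}\le2g_a$, and on negative instances $\Delta_{0,a}\ge\Delta_{1,a}$. Hence
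$$
\Delta^{-2}\le G\le K\Delta^{-2},\qquad G\le2H_1^{\rm pos},\qquad H_1^{\rm pos}=H_1^{\rm neg}\ \text{ on negative instances.}\tag{3}
$$
Under the normalization we also have $2\le K\le G$ and $H_1^{\rm neg}\ge 4$. So to prove (2) it is enough to prove
$$
\mathbb E\tau=O\big(G\log G+D\log(1/\delta)\big).\tag{4}
$$

Degenne and Koolen (2019) determined the sample complexity as $\delta\to0$. Poiani, Bernasconi and Celli (2025) analyzed their algorithm for fixed $\delta$, with a larger $\delta$-independent term than (2). Kano et al. (2019) applied UCB sampling to the related problem of good arm identification, and SEE builds on one of their algorithms. Li and Cheung (2026) run copies of SEE on random subsets of the arms. Their new bound can be better than (2), and than ours, when many arms are qualified. It does not imply (2), because it multiplies $\log(1/\delta)$ by a further factor $\log K$.

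The ingredients of our algorithm are known.

- Finding a candidate at low confidence and testing it at high confidence is the explore-verify scheme of Karnin (2016), and is also the plan of SEE.
- UCB with a fixed budget is due to Audibert, Bubeck and Munos (2010), and we count pulls as in Auer, Cesa-Bianchi and Fischer (2002).
- Reporting the step with the tightest bound appears in Gabillon, Ghavamzadeh and Lazaric (2012).
- Geometrically spaced sample sizes are a standard source of iterated logarithms (Karnin, Koren and Somekh, 2013).
- Balagopalan et al. (2025) use independent runs with doubling budgets to control the stopping time in best arm identification. Chen and Li (2015) use parallel copies for a similar purpose.

Our contribution is to arrange these so that a single lemma covers the search, the test of the candidate and the answer $\mathsf{None}$.

## 4. Algorithm

### 4.1 An Informal Description

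Suppose every arm has an interval containing its mean, and choose the arm whose interval reaches furthest to the right. The right endpoint of this interval is at least the largest mean. Its left endpoint is at most the mean of the chosen arm. So the interval contains both means.

If the interval is short, then the chosen arm is nearly the best, which is what a positive instance requires. A short interval also locates the largest mean, which is what a negative instance requires. We therefore use a subroutine that only looks for a short interval and ignores the threshold. Its budget is fixed in advance, so each phase has a bounded cost even when the intervals are wrong.

### 4.2 Restarted UCB

**Algorithm 1: $\mathrm{Probe}(A,k,\eta)$,** for nonempty $A\subseteq[K]$, an integer $k\ge1$ and $\eta\in(0,1]$.

> Set $\ell=\log(16Kk^3/\eta)$. Use only the rewards collected during this call.
>
> An arm that has not been pulled has the interval $\mathbb R$. An arm $a$ that has been pulled $n\ge1$ times has the closed interval $\hat\mu_{a,m}\pm\sqrt{2\ell/m}$. Here $m$ is the largest power of two with $m\le n$, and $\hat\mu_{a,m}$ is the average of the first $m$ rewards of $a$.
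>
> Repeat $2^k$ times: choose an arm of $A$ whose interval has the largest right endpoint, record the arm and this interval, and then pull the arm.
>
> Return a recorded pair $(b,I)$ with the smallest $|I|$.

Ties are broken by any fixed rule.

**Algorithm 2: Restarted UCB.**

> For phases $k=1,2,\dots$:
>
> 1. $(b,I_1)\leftarrow\mathrm{Probe}([K],k,1)$.
> 2. $(\,\cdot\,,I_2)\leftarrow\mathrm{Probe}(\{b\},k,\delta)$. If $I_2\subset(\mu_0,\infty)$, stop and output $b$.
> 3. $(\,\cdot\,,I_3)\leftarrow\mathrm{Probe}([K],k,\delta)$. If $I_3\subset(-\infty,\mu_0)$, stop and output $\mathsf{None}$.

## 5. Main Results

### 5.1 Performance Guarantee of Algorithm 2

**Lemma 5.1.** *Let $\mu^*=\max_{a\in A}\mu_a$. With probability at least $1-\eta/(8k^2)$, the output $(b,I)$ of $\mathrm{Probe}(A,k,\eta)$ has both of the following properties.*

*(i) $I$ contains $\mu_b$ and $\mu^*$.*

*(ii) $|I|<\varepsilon$ for every $\varepsilon>0$ such that*
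$$
2^k>\sum_{a\in A}\left(1+\frac{16\ell}{\max\{\varepsilon,\mu^*-\mu_a\}^2}\right).\tag{5}
$$

*Proof.* Draw the rewards of each arm in advance. The choices use only the sample sizes $m=1,2,4,\dots,2^{k-1}$. By (1), each of the corresponding intervals contains the mean of its arm, except with total probability at most $2Kke^{-\ell}=\eta/(8k^2)$. Assume that they all do.

A recorded interval of arm $a$ contains $\mu_a\le\mu^*$. Its right endpoint is at least that of a best arm of $A$, and hence at least $\mu^*$. So it contains $\mu^*$ too, which proves (i).

Now suppose that $|I|\ge\varepsilon$. Then every recorded interval of arm $a$ has length at least $w_a=\max\{\varepsilon,\mu^*-\mu_a\}$. After $n\ge1$ pulls of $a$, its squared length is $8\ell/m\le16\ell/n$. So $a$ is chosen only when $n\le16\ell/w_a^2$, and is pulled at most $1+16\ell/w_a^2$ times. There are $2^k$ pulls in all, so (5) fails. This proves (ii). $\square$

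We say that a call *succeeds* if (i) and (ii) hold. Each call uses new rewards, so the lemma applies conditionally on everything that precedes the call.

**Theorem 5.2.** *Algorithm 2 is $\delta$-PAC.*

*Proof.* By (i), a successful Step 2 has $\mu_b\in I_2$, and a successful Step 3 has $\mu_1\in I_3$. Neither can produce a wrong answer. The probability of a wrong answer is therefore at most $\sum_{k\ge1}2\delta/(8k^2)<\delta$. The next theorem shows that the algorithm stops almost surely. $\square$

**Theorem 5.3.** *Let $L=\log_2(2+384G)$. For every $K\ge1$, every $\delta\in(0,1)$ and every positive or negative instance, Algorithm 2 satisfies $\mathbb E\tau\le36M$, where*
$$
M=K+64\,G\log(16KL^3)+64\,D\log(1/\delta).
$$

*Proof.* We first show that if phase $k$ is reached and
$$
2^k>K+64\,G\log(16Kk^3)+64\,D\log(1/\delta),\tag{6}
$$
then the algorithm stops in this phase with conditional probability at least $3/4$. Take $\varepsilon=\Delta/2$. The right side of (5) is at most $K+64G\ell$ for $A=[K]$, and equals $1+64\Delta^{-2}\ell$ for a single arm.

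- On a positive instance, (6) implies (5) for Steps 1 and 2. Both succeed with probability at least $3/4$. Then $I_1$ contains $\mu_1$ and $\mu_b$, the interval $I_2$ contains $\mu_b$, and both are shorter than $\Delta/2$. So every point of $I_2$ exceeds $\mu_1-\Delta=\mu_0$, and the algorithm stops.
- On a negative instance, (6) implies (5) for Step 3. If this step is reached, it succeeds with probability at least $7/8$. Then $I_3$ contains $\mu_1=\mu_0-\Delta$ and is shorter than $\Delta/2$, so the algorithm stops.

Next, $\log k\le\log L+2^{k-L}$ for all $k$. This is clear for $k\le L$, and otherwise $\log(k/L)\le k-L\le2^{k-L}$ because $L\ge1$. Since $192G\cdot2^{-L}<1/2$, the right side of (6) is less than $M+2^{k-1}$. Thus (6) holds for all $k\ge k_0$, where $k_0$ is the least integer with $2^{k_0}\ge2M$.

Phase $k$ uses at most $3\cdot2^k$ pulls, and phase $k_0+j$ is reached with probability at most $4^{-j}$. Therefore
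$$
\mathbb E\tau\le3\sum_{k=1}^{k_0-1}2^k+3\sum_{j\ge0}2^{k_0+j}4^{-j}\le9\cdot2^{k_0}\le36M.\qquad\square
$$

**Corollary 5.4.** *If $K\ge2$ and all $\Delta_{i,j}\le1$, then Algorithm 2 satisfies (2) with an absolute constant $\gamma$.*

*Proof.* Here $2\le K\le G$, so $\log(16KL^3)=O(\log G)$, and Theorem 5.3 gives (4). $\square$

By (3), the bound of Theorem 5.3 is also uniform over all $K$-armed instances with $\Delta$ bounded away from zero. This is the property that Li and Cheung call $(\Delta,\delta)$-PAC.

### 5.2 Comparison with Lower Bounds

We quote the lower bounds for context only. For unit variance Gaussian rewards with means in $[0,1]$ and $\delta<1/16$, every $\delta$-PAC algorithm needs $\Omega(D\log(1/\delta))$ pulls in expectation. If exactly one mean exceeds $\mu_0$, it also needs $\Omega(G)$ pulls for some ordering of the arms (Li and Cheung, 2025, Theorems 5.4–5.6).

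Li and Cheung leave open whether the factor $\log(1/\Delta^2)$ in (2) is needed. Under the normalization, Theorem 5.3 and (3) give
$$
\mathbb E\tau=O\Big(D\log\frac1\delta+G\Big(\log K+\log\log\frac e\Delta\Big)\Big),
$$
so an iterated logarithm is enough.

## 6. Conclusion

The near optimal bounds for 1-identification follow from one property of the UCB rule: the interval of the chosen arm contains the largest mean. With fixed budgets and new samples in every call, this property yields both correctness and the bound on $\mathbb E\tau$. We have not optimized the constants, and we make no claim about the empirical performance of Algorithm 2.

## References

- Audibert, J.-Y., Bubeck, S., and Munos, R. Best arm identification in multi-armed bandits. *COLT*, 2010.
- Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 2002.
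- Balagopalan, K., Nguyen, T. N., Zhao, Y., and Jun, K.-S. Fixing the loose brake: Exponential-tailed stopping time in best arm identification. *ICML*, 2025. arXiv:2411.01808.
- Chen, L. and Li, J. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
- Degenne, R. and Koolen, W. M. Pure exploration with multiple correct answers. *NeurIPS*, 2019.
- Gabillon, V., Ghavamzadeh, M., and Lazaric, A. Best arm identification: A unified approach to fixed budget and fixed confidence. *NeurIPS*, 2012.
- Kano, H., Honda, J., Sakamaki, K., Matsuura, K., Nakamura, A., and Sugiyama, M. Good arm identification via bandit feedback. *Machine Learning* 108, 2019.
- Karnin, Z. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
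- Li, Z. and Cheung, W. C. Near optimal non-asymptotic sample complexity of 1-identification. *ICML*, 2025. arXiv:2506.06978.
- Li, Z. and Cheung, W. C. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.
- Poiani, R., Bernasconi, M., and Celli, A. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.

## Appendix A. Analysis of SEE

This appendix proves Theorem 3.1 for SEE itself, with its default schedule and any $C>1$. From Li and Cheung (2025) we take the random phase $\kappa$, the correctness argument and the estimate of the candidate's mean, and we prove each in full. The new step is Lemma A.1. It counts the pulls in all phases at once, for both kinds of instances, and replaces their invariants and inductions over phases.

### A.1 The Algorithm

For $n\ge1$ and $j=\max\{1,\lceil\log_2n\rceil\}$, let $U(n,\eta)=n^{-1}\sqrt{2^{j+1}\log(2j^2/\eta)}$. Phase $k$ uses the radii and budgets
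$$
r_k(n)=U\big(n,3^{-k}/K\big),\qquad T_k=1000(C+1)^2K\,2^k\log(4K3^k),
$$
$$
r_k'(n)=U\big(n,5^{-k}\delta/K\big),\qquad T_k'=1000\cdot2^k\log(4K5^k/\delta).
$$
Each arm has an exploration stream and an exploitation stream of rewards. The averages of their first $n$ entries are $\hat\mu_{a,n}$ and $\hat\mu'_{a,n}$, and a pull reveals the next entry of a stream. The counters $N_a$ and $N_a'$ start at zero and are kept between phases.

**Exploration in phase $k$.** Let $\mathrm{UCB}_a=\hat\mu_{a,N_a}+r_k(N_a)$, which is $+\infty$ if $N_a=0$. Select an arm $a$ with the largest $\mathrm{UCB}_a$, increase $N_a$ by one, and pull $a$ unless entry $N_a$ is already revealed. Repeat until one of the following exits applies. They are checked in order after each selection.

- **(E1)** The total number of exploration pulls is at least $T_k$. Go to the next phase.
- **(E2)** Every UCB is at most $\mu_0$. Output $\mathsf{None}$ if $3^{-k}<\delta/3$, and otherwise go to the next phase.
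- **(E3)** $\hat\mu_{a,N_a}-Cr_k(N_a)>\mu_0$. Decrease $N_a$ by one, and start exploitation with $b=a$.

The entries that are revealed but not counted form the container $Q$ of the original description.

**Exploitation in phase $k$.** While $N_b'\le T_k'$, pull $b$, increase $N_b'$ by one, and output $b$ if $\hat\mu'_{b,N_b'}-r_k'(N_b')>\mu_0$. If there is no output, go to the next phase.

### A.2 Proof of Theorem 3.1

**Concentration and correctness.** Partial sums $S_n$ of independent centered 1-sub-Gaussian variables satisfy $\Pr(\max_{n\le m}|S_n|\ge y)\le2e^{-y^2/(2m)}$ for $y>0$ (Lattimore and Szepesvári, 2020, Theorem 9.2). Apply this with $m=2^j$ and sum over $j\ge1$. It follows that, for one stream, the average of the first $n$ entries is within $U(n,\eta)$ of the mean for all $n$, except with probability at most $\pi^2\eta/6$.

A wrong output requires an exploration stream to violate this bound with $\eta=\delta/(3K)$, or an exploitation stream to violate it with $\eta=\delta/(5K)$. This has probability at most $\frac{\pi^2}6(\frac\delta3+\frac\delta5)<\delta$.

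Let $\kappa$ be the least $k\ge1$ such that $|\hat\mu_{a,n}-\mu_a|\le r_k(n)$ and $|\hat\mu'_{a,n}-\mu_a|\le r_k'(n)$ for all $a$ and $n$. The radii increase with $k$, so these inequalities hold for every $k\ge\kappa$. Also $\Pr(\kappa>k)\le4\cdot3^{-k}$, and so $\mathbb E[\kappa2^\kappa]\le12\sum_kk(2/3)^k=72$.

Assume the normalization of Theorem 3.1, and let $\lesssim$ hide factors that depend only on $C$. Both (4) and almost sure termination will follow from the pathwise bound
$$
\tau\lesssim\kappa2^\kappa\big(G\log G+D\log(1/\delta)\big).\tag{7}
$$

**Sample sizes.** Let $\varepsilon,\eta\in(0,1]$. From $2^j\le2n$, $j\le n$ and $\log n\le\log(16/\varepsilon^2)+n\varepsilon^2/16$, we get
$$
U(n,\eta)^2\le\frac4n\log\frac{2n^2}\eta\le\frac{\varepsilon^2}2+\frac{36}n\log\frac2{\varepsilon\eta}.
$$
Hence $U(n,\eta)<\varepsilon$ for all $n\ge\bar n(\varepsilon,\eta):=\lceil80\varepsilon^{-2}\log\frac2{\varepsilon\eta}\rceil$. Put
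$$
\theta=\frac1{C+3},\qquad\omega=\frac{C-1}{C+3},\qquad m_a(k)=\bar n\Big(\theta g_a,\frac{3^{-k}}K\Big),\qquad m'(k)=\bar n\Big(\frac{\omega\Delta}2,\frac{5^{-k}\delta}K\Big).
$$
Then
$$
B_k:=k+\sum_am_a(k)\lesssim G\Big(k+\log\frac K\Delta\Big),\qquad m'(k)\lesssim\Delta^{-2}\Big(k+\log\frac K{\delta\Delta}\Big).
$$
If $2^k\ge\Delta^{-2}$, then $\log(1/\Delta)\le k$, so by (3) both $B_k/T_k$ and $m'(k)/T_k'$ are $\lesssim2^{-k}\Delta^{-2}$. Thus there is $k_1\ge 1$ with $2^{k_1}\lesssim\Delta^{-2}$ such that
$$
B_k<T_k/2\quad\text{and}\quad m'(k)\le T_k'\qquad\text{for all }k\ge k_1.\tag{8}
$$

**Lemma A.1.** *For every $k\ge\kappa$, phases $1,\dots,k$ make at most $T_\kappa/2+B_k$ exploration pulls.*

*Proof.* Call a selection of arm $a$ in a phase $i\ge\kappa$ *late* if its counter just before the selection is $n\ge m_a(i)$. We claim that a late selection ends the exploration of that phase.

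The interval $\hat\mu_{a,n}\pm r_i(n)$ of the selected arm contains both $\mu_a$ and $\mu_1$, because $\mathrm{UCB}_a\ge\mathrm{UCB}_1\ge\mu_1$. So $\Delta_{1,a}\le2r_i(n)<2\theta g_a<g_a$, which forces $g_a=\Delta$. Thus $r_i(n)$ and $r_i(n+1)$ are both less than $\theta\Delta$.

On a positive instance, the condition of (E3) holds, since
$$
\hat\mu_{a,n+1}-Cr_i(n+1)>\mu_1-2\theta\Delta-(C+1)\theta\Delta=\mu_0 .
$$
On a negative instance, $\mathrm{UCB}_a<\mu_1+2\theta\Delta<\mu_0$ both before and after the selection. It was the largest UCB, so the condition of (E2) holds. This proves the claim.

In phases $\kappa,\dots,k$ there are therefore at most $k$ late selections. Every other exploration pull of $a$ in these phases reveals one of the first $m_a(k)$ entries of its stream. This gives at most $B_k$ pulls. By (E1), the earlier phases, if any, make at most $T_{\kappa-1}+1\le T_\kappa/2$ exploration pulls. $\square$

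By Lemma A.1 and (8), exit (E1) is never taken in a phase $k\ge\max\{\kappa,k_1\}$. Such a phase exits through (E2) or (E3).

**Negative instances.** Exit (E3) is impossible when $k\ge\kappa$. So exploitation occurs only before phase $\kappa$, and SEE stops by phase
$$
k^*=\max\{\kappa,\ k_1,\ \lfloor\log_3(3/\delta)\rfloor+1\}.
$$

**Positive instances.** We show that SEE stops by phase $k^*=\max\{\kappa,k_1\}$. Suppose that it reaches phase $k=k^*$. Exit (E2) is impossible, since $\mathrm{UCB}_1\ge\mu_1>\mu_0$. So (E3) yields an arm $b$, selected when its counter was some $n$, and
$$
\mu_b-\mu_0>(C-1)\,r_k(n+1).
$$
We also have $\Delta_{1,b}\le4r_k(n+1)$. For $n\ge1$, this holds because $\Delta_{1,b}\le2r_k(n)$ as in the lemma, and $nr_k(n)$ is nondecreasing in $n$. For $n=0$, it holds because $r_k(1)>1$. Therefore
$$
\Delta=(\mu_b-\mu_0)+\Delta_{1,b}<\Big(1+\frac4{C-1}\Big)(\mu_b-\mu_0)=\frac{\mu_b-\mu_0}\omega .
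$$
Exploitation starts with $N_b'\le T_k'$, since any earlier phase leaves $N_b'\le T'_{k-1}+1$. Unless it outputs $b$ sooner, it makes a test with $N_b'>T_k'\ge m'(k)$. At that test $2r_k'(N_b')<\omega\Delta<\mu_b-\mu_0$, so $b$ is output.

**Total cost.** Both $k_1$ and $\log(K/\Delta)$ are $\lesssim\log G$, and $K\le G$. By Lemma A.1, the number of exploration pulls is at most
$$
T_\kappa/2+B_{k^*}\lesssim\kappa2^\kappa K\log K+G(k^*+\log G).
$$
Here $k^*\lesssim\kappa+\log G$ on positive instances, and $k^*\lesssim\kappa+\log G+\log(1/\delta)$ on negative instances. In both cases the cost is within the bound (7).

Exploitation up to phase $k$ uses at most $\sum_{i\le k}(T_i'+1)\lesssim T_k'$ pulls. In both cases there is no exploitation after phase $\kappa+k_1$, so its cost is
$$
\lesssim T'_{\kappa+k_1}\lesssim2^\kappa\Delta^{-2}\big(\kappa+\log G+\log(1/\delta)\big).
$$
This is also within (7), since $\Delta^{-2}\le D\le G$. This proves (7), and with it Theorem 3.1. $\square$
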